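# Quantile regression with a two-sided margin

Claude

*Autonomous unpublished manuscript*

We study linear quantile regression with $d$ nonzero coefficients out of $m$. The conditional distribution function is assumed to grow like $|t|^r$, $r\ne1$, on both sides of the quantile, with upper and lower constants of ratio $K>1$. Write $V=d\log(em/d)$. For random designs with a small-ball property and exponential tails, we show that the minimax rate is $(V/n)^{1/r}$ if $K<3^{|r-1|}$, and $(V/n)^{1/r}+n^{-1/(2r)}$ otherwise. The rate known for penalized quantile regression is $(V/n)^{1/(2r)}$. The second minimax rate is attained adaptively, up to a power of $\log\log n$. For Gaussian designs with $m\le n$, it is attained up to logarithms even if the two-sided bound is imposed only on the excess loss.

## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with law $P$, where $Y$ is real and $X$ has a known distribution $Q$. We want to estimate the conditional $\beta$-quantile $g_0$ of $Y$ given $X$. With $\gamma(y)=y(\beta-1\{y<0\})$ the loss of [11], put

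$$\Gamma_n(g)=\frac1n\sum_{i=1}^n\big[\gamma(Y_i-g(X_i))-\gamma(Y_i)\big],\qquad \Gamma(g)=\mathbf E\Gamma_n(g).\tag{1}$$

Write $\|\cdot\|$ for the $L_2(Q)$-norm. Let $\psi_1,\dots,\psi_m$ be orthonormal, let $\mathcal H$ be their span, and let $\mathcal G$ be the unit ball of $\mathcal H$. We assume $g_0\in\mathcal G$. The elements of $\mathcal G$ with at most $d$ nonzero coefficients form the set $\mathcal G_d$, and

$$V_d=d\log(em/d),\qquad \Delta_d=\min_{g\in\mathcal G_d}\|g-g_0\|.\tag{2}$$

**Design condition.** For some $A\ge1$, all $h\in\mathcal H$ with $\|h\|=1$, and all $t>0$,

$$Q(|h|\le t)\le At,\qquad Q(|h|>t)\le2e^{-t/A}.\tag{3}$$

This holds with a universal $A$ for Gaussian covariables, and more generally for isotropic log-concave ones.

**Two-sided margin condition.** Let $F(\cdot|x)$ be the distribution function of $Y-g_0(X)$ given $X=x$. For all $x$,

$$a|t|^r\le|F(t|x)-\beta|\le Ka|t|^r,\qquad |t|\le1.\tag{4}$$

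Here $r>0$, $a>0$, $K\geq 1$ and $Ka<\min(\beta,1-\beta)$. The error distribution may otherwise depend on $x$ arbitrarily. It need not be symmetric or have a density.

**Example 1.** For $h\in\mathcal H$ we have $\Gamma(g_0+h)-\Gamma(g_0)=\mathbf E\int_0^{h(X)}(F(t|X)-\beta)\,dt$. Under (4), $|F(t|x)-\beta|\le|t|^r$ for every real $t$. Under (3), $\mathbf E|h(X)|^{r+1}\le C\|h\|^{r+1}$, and $|h(X)|>\|h\|/(2A)$ with probability at least $1/2$. So (3) and (4) imply that, for some $a_1,a_2>0$,

$$a_1\|h\|^{r+1}\le\Gamma(g_0+h)-\Gamma(g_0)\le a_2\|h\|^{r+1},\qquad h\in\mathcal H,\ \|h\|\le2.\tag{5}$$

This is the random design version of assumptions (44) and (45) of van de Geer [15].

It is shown in [15], for fixed design, that the $L_1$-penalized quantile estimator adapts to the margin. Its error is at most of order

$$\Delta_d+(d\log n/n)^{1/(2r)}.\tag{6}$$

The left inequality in (5) controls the estimation error there, and the right one serves only to bound the approximation error. Later analyses of penalized estimators keep the exponent $1/(2r)$: see [3] for $r=1$, and [1] for $r\ge1$ and random design. For lower margin conditions on $F$, see [13]. In fixed dimension, $n^{-1/(2r)}$ is the rate of the quantile estimator itself [10].

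We ask how far (6) can be improved. If $r=1$, or if $r>1$ and the upper inequality is dropped, the exponent is optimal. But if $r\ne1$ and both inequalities hold, the exponent of the dimension doubles. What remains of (6) is a dimension-free term $n^{-1/(2r)}$. Under (4), this term is needed exactly when $K\ge3^{|r-1|}$.

Rates faster than that of the sample quantile are familiar when the errors have a common law. A known density that behaves like $|t|^{r-1}$, with $r<2$ and $r\neq1$, allows location to be estimated at rate $n^{-1/r}$ [7]. Compton and Schramm [5] adapt to unknown symmetric log-concave mixtures, independent of $X$, by counting residuals in intervals. We also use such counts. Under (4), however, they need not single out one candidate, and the main task is to bound the number that remain. The use of anti-concentration of the design for such a purpose comes from list-decodable regression [8]. A rate of similar shape to ours occurs in a parametric heteroscedastic Gaussian model [2]. We know of no earlier occurrence of the threshold, or of the dimension-free term under a margin condition.

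Section 2 describes the estimator and Section 3 states the results. Section 4 revisits the smoothness example of [15]. The proofs are in Section 5.

## 2. THE LIST

We first explain the number 3. Suppose that $0$ and $2u$ are both plausible values of the quantile, in the sense that the masses of intervals ending at either point obey (4). The interval $(0,3u]$ is tiled by three intervals of length $u$, each with an endpoint at $0$ or at $2u$. Comparing masses gives $(3u)^r\le3Ku^r$ and $3u^r\le K(3u)^r$. Thus $K\ge3^{|r-1|}$.

In the same way, $\ell$ equally spaced plausible values require $K\ge(2\ell-1)^{|r-1|}$. So the plausible values never contain a long arithmetic progression. On the other hand, under (3), any large collection of functions at comparable distances from one another takes values that contain an approximate progression. Hence only boundedly many such functions are plausible, whatever the dimension. The quantile loss is needed only to choose among these few.

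We now make this precise. Split the sample in two halves. From here on, the empirical measure $P_n$ is based on the first half and $\Gamma_n$ on the second. This affects only constants.

Fix an integer $\ell\ge2$, a tolerance $\tau>0$, a dimension $d$ and a scale $u_0>0$. Let $\mathcal B$ consist of the intersections of at most $\ell-1$ sets $\{x:h(x)\in J\}$, where $J$ is an interval and $h\in\mathcal H$ has at most $2d$ nonzero coefficients. Define $S=S(r,a,K,\ell,\tau,d,u_0)$ as the set of $g\in\mathcal G_d$ such that, for all $B\in\mathcal B$,

$$|P_n(X\in B,\ Y\le g(X))-\beta Q(B)|\le\tau,\tag{7}$$

and, for all $u\in[u_0,1/2]$ and both $I=(0,u]$ and $I=(-u,0]$,

$$au^r(Q(B)-\tau)\le P_n(X\in B,\ Y-g(X)\in I)\le au^r(KQ(B)+\tau).\tag{8}$$

The *list* $\mathcal N$ is a maximal subset of $S$ with mutual distances at least $C_0u_0$, for a constant $C_0$. The estimator $\hat g_n$ minimizes $\Gamma_n$ over $\mathcal N$, and is $0$ if the list is empty. We make no claim that it can be computed efficiently.

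To measure the size of a finite set $\mathcal N\subset\mathcal H$, let $D(\mathcal N)$ be the largest cardinality of a subset whose mutual distances all lie in one interval $[\delta,4\delta]$. Note that $D$ is subadditive under unions.

## 3. OPTIMAL RATES AND ADAPTATION

For $\mathcal F\subset\mathcal G$, let $R_n(\mathcal F)$ be the infimum of those $\delta$ for which some estimator satisfies

$$\mathbf P(\|\hat g_n-g_0\|>\delta)\le1/4$$

whenever (4) holds and $g_0\in\mathcal F$. Constants, including those hidden in $\asymp$, may depend on $A$, $\beta$ and the parameters of the margin condition. They never depend on $n$, $m$ or $d$. They are not uniform as $r\to1$.

**Theorem 1.** *Assume (3), and let $r\ne1$ and $K>1$. For all $1\le d\le m$ with $V_d\le n$,*

$$R_n(\mathcal G_d)\asymp\begin{cases}(V_d/n)^{1/r},&K<3^{|r-1|},\\[2pt](V_d/n)^{1/r}+n^{-1/(2r)},&K\ge3^{|r-1|}.\end{cases}\tag{9}$$

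Thus the minimax exponent depends on the ratio of two constants. Above the threshold, a model with $V_d$ as large as $\sqrt n$ is no harder than a model with one parameter.

The second rate can almost be attained without knowing the dimension or the margin.

**Theorem 2.** *There is an estimator, depending only on the data, $\beta$, $Q$ and the $\psi_j$, with the following property. If (3) and (4) hold with $r\ne1$, then there are constants $C$ and $n_0$ such that, for $n\ge n_0$ and $t\ge1$, with probability at least $1-2e^{-t}$,*

$$\|\hat g_n-g_0\|\le C\min_{1\le d\le m}\left\{\Delta_d+\Big(\frac{V_d+t}{n}\Big)^{1/r}\right\}+C\Big(\frac{t+\log\log n}{n}\Big)^{1/(2r)}.\tag{10}$$

Condition (4) is stronger than what is assumed in [15]. For Gaussian covariables, the averaged condition (5) is already enough.

**Theorem 3.** *Let $\psi_1(X),\dots,\psi_m(X)$ be independent standard normal, with $m\le n$. Assume only (5), with $r\ne1$. Given $r$, $d$ and a number $\Delta\ge\Delta_d$, one can construct an estimator such that, for $n\ge n_0$, with probability at least $1-2/n$,*

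$$\|\hat g_n-g_0\|\le(\log n)^{C}\Big\{\Delta+(d/n)^{1/r}+n^{-1/(2r)}\Big\}.\tag{11}$$

*Here $C$ depends only on $r$, and $n_0$ only on $r,a_1,a_2$.*

By Example 1 and Theorem 1, the powers of $d$ and $n$ in (11) are optimal when the range $[a_1,a_2]$ is wide enough. We do not identify a threshold for $a_2/a_1$.

The next result shows where the improvement stops.

**Proposition 4.** *(i) Assume (3) and $V_d\le n$. Suppose that $r=1$, or that $r>1$, $2^{r-1}a<\min(\beta,1-\beta)$ and the upper inequality in (4) is replaced by $F(0|x)=\beta$. Then $R_n(\mathcal G_d)\ge c(V_d/n)^{1/(2r)}$.*

*(ii) If the $\psi_j(X)$ are independent symmetric signs, $3\le m\le e^n$, $r\neq1$ and $K\ge3^{|r-1|}$, then $R_n(\mathcal G_1)\ge c(\log m/n)^{1/(2r)}$.*

By part (ii), the small-ball inequality in (3) cannot be omitted from Theorem 1.

## 4. A SMOOTHNESS EXAMPLE

Take $m=n$. Following Section 4 of [15], describe smoothness $s>0$ by the class

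$$\mathcal F_s=\{g_0\in\mathcal G:\ \Delta_d\le d^{-s}\text{ for all }1\le d\le m\}.$$

The rate obtained in [15] for the excess loss is $(\log n/n)^{s(r+1)/(2rs+1)}$. By (5), this corresponds to $(\log n/n)^{s/(2rs+1)}$ in norm.

**Corollary 5.** *Assume (3), $r\ne1$, $K>1$ and $m=n$. Then, as $n\to\infty$, with constants depending also on $s$,*

$$R_n(\mathcal F_s)\asymp\Big(\frac{\log n}{n}\Big)^{\frac{s}{rs+1}}+n^{-\frac1{2r}}\,1\{K\ge3^{|r-1|}\}.\tag{12}$$

Both exponents in (12) exceed $s/(2rs+1)$, for every $s$. For Gaussian covariables, Theorem 3 gives the exponent $\min\{s/(rs+1),1/(2r)\}$ under (5) alone.

As an illustration, let $r=3/2$ and $s=1$. The exponent in [15] is $1/4$. The minimax exponent is $2/5$ for $1<K<\sqrt3$, and $1/3$ for $K\ge\sqrt3$. The value $2/5$ is even better than the usual exponent $1/3$ of the regular case $r=1$.

## 5. PROOFS

Questions of measurability are left aside. We use four standard facts.

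(a) Let a class of sets have VC dimension at most $V$, where $V\ge1$, and let all its members lie in one set of probability at most $p$. Then, with probability at least $1-e^{-z}$,
$$\sup|P_n-P|\le C\big(\sqrt{p(V+z)/n}+z/n\big).$$
This follows from Theorems 2.6.7 and 2.14.1 of [16] and Talagrand's inequality [12].

(b) For any class of VC dimension at most $V$, with probability at least $1-1/n$, all its members satisfy $|P_n-P|\le P/4+CV\log n/n$ ([4], Theorem 5.1).

(c) Let $P_0,\dots,P_M$, with $M\ge2$, have parameters at mutual distances at least $2\delta$. Suppose $n\,\mathrm{KL}(P_j,P_0)\le c\log M$ for all $j$, with $c$ a small universal constant. Then every estimator errs by at least $\delta$ with probability at least $1/3$ under some $P_j$ ([14], Theorem 2.5).

(d) The set $\mathcal G_d$ contains at least $\max(2,e^{cV_d})$ functions of norm one at mutual distances at least $c$. This is the sparse Varshamov–Gilbert bound; see [12], Lemma 4.10.

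Lemma 6 shows that the oracle belongs to $S$. Lemmas 7 and 8 show that the list is short, and Lemma 9 treats the choice from the list.

**Lemma 6.** *Assume (3) and (4). Given $\ell$ and $\tau$, there is a constant $C$ such that, if $t\ge1$ and*

$$C\big[\Delta_d+((V_d+t)/n)^{1/r}\big]\le u_0\le1/2,$$

*then a best approximation $g^*$ of $g_0$ in $\mathcal G_d$ belongs to $S$ with probability at least $1-e^{-t}$.*

**Proof.** Put $h=g^*-g_0$, so that $\mathbf E|h(X)|^r\le C\Delta_d^r$. Let $I$ and $u$ be as in (8), and let $\theta\le1/2$ be a small constant.

If $|h(x)|\le\theta u$, then by (4) the conditional probability of $Y-g^*(X)\in I$ given $X=x$ lies between

$$au^r[(1-\theta)^r-K\theta^r]\quad\text{and}\quad Kau^r[(1+\theta)^r+\theta^r].$$

If $|h(x)|>\theta u$, then both this probability and $u^r$ are at most $C_\theta|h(x)|^r$. Integrate over $B$, choosing first $\theta$ small and then $u_0/\Delta_d$ large. This gives (8) for $g^*$, with $P$ in place of $P_n$ and with tolerance $\tau/2$. The same holds for (7), because $|F(h(x)|x)-\beta|\le|h(x)|^r$.

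For the fixed function $g^*$, the events in (7) and (8) form a class of VC dimension at most $C_\ell V_d$. Indeed, each $B$ is an intersection of at most $2\ell$ half-spaces, each using one of $\binom m{2d\wedge m}$ sets of coordinates, and Sauer's lemma applies.

Let $v=2^ku_0\le1$ with $k\ge1$. The events in (8) with $v/2\le u\le v$ lie in $\{|Y-g^*(X)|\le v\}$, which has probability at most $Cv^r$. Since $nv^r$ is at least a large multiple of $V_d$, fact (a) bounds their deviations by $\tau a(v/2)^r/2$, except with probability $e^{-cnv^r}$. Likewise, the deviations in (7) are at most $\tau/2$, except with probability $e^{-cn}$. These probabilities sum to at most $e^{-t}$, because $nu_0^r$ is at least a large multiple of $t$. □

The next lemma combines a pair count, as in Kaufman's projection argument [9], with the elementary way of finding approximate progressions in large sets (compare [6]).

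**Lemma 7.** *Assume (3), and let $\ell\ge2$ and $0<\kappa\le1/2$. There are $M\geq2$ and $q>0$, depending only on $A,\ell,\kappa$, with the following property. Among any $M$ elements of $\mathcal H$ with mutual distances in $[\delta,4\delta]$, one can find $g_1,\dots,g_\ell$, and a number $u\in[q\delta,4\delta]$, such that*

$$B=\{x:\ |g_j(x)-g_1(x)-2(j-1)u|\le\kappa u,\ j=2,\dots,\ell\}\tag{13}$$

*has $Q(B)\ge q$. If $\ell=2$, one may take $M=2$.*

**Proof.** By scaling, assume $\delta=1$.

Let $\ell=2$, and let $h$ be the difference of the two functions. By (3) and Chebyshev's inequality, $|h|$ lies in $[\|h\|/(4A),2\|h\|]$ with probability at least $1/2$. Cover this range by a bounded number of intervals $[(2-\kappa)u,(2+\kappa)u]$, with $2u$ in the same range. One of them contains $h$, or contains $-h$, with probability bounded away from zero.

For general $\ell$, put $p=\lceil2/\kappa\rceil$ and $b=\ell p$. Choose $k$ with $24(1-1/b)^k<1/(32A)$, and let $M=b^k$. Call the functions $f_1,\dots,f_M$, and put $z_j=f_j(X)-f_1(X)$.

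We have $\mathbf E\sum_jz_j^2\le16M$. By (3), the expected number of ordered pairs $(j,j')$ with $|z_j-z_{j'}|\le b^{-k}$ is at most $M+AM^2b^{-k}\le2AM$. So with probability at least $1/2$, we have $\sum_jz_j^2\le64M$ and there are at most $8AM$ such pairs.

On this event, at least $M/2$ of the $z_j$ lie in $[-12,12)$. By the Cauchy–Schwarz inequality, the number of $b$-adic intervals of length $b^{-k}$ that they occupy there is at least

$$\frac{(M/2)^2}{8AM}=\frac{b^k}{32A}>24(b-1)^k.$$

Hence some $b$-adic interval of length $b^{-i}$, with $0\le i<k$, has all of its $b$ children occupied. Select one point from each of the children numbered $1,p+1,\dots,(\ell-1)p+1$. The corresponding functions satisfy the inequalities in (13) with $u=pb^{-i-1}/2$.

There are at most $kM^\ell$ choices of $i$ and of these functions. One choice therefore works with probability at least $q=1/(2kM^\ell)$. Finally, $q\le b^{-k}\le u\le1$. □

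**Lemma 8.** *Assume (3) and $K<(2\ell-1)^{|r-1|}$. There are constants $\tau_0>0$, $C_0$ and $M$ such that, if $\tau\le\tau_0$ and $C_0u_0\le1$, then $D(\mathcal N)<M$ for all values of the data. If $\ell=2$, the list has at most one element. The same constants may be used for all exponents near $r$, and $C_0$ may be enlarged.*

**Proof.** We first show that $S$ has diameter at most $\delta_1=1/(16\ell)$. Suppose that $g,g'\in S$ are further apart, and put $u=\delta_1/(2A)$. Take $C_0\ge1/u$, so that $u\ge u_0$. By (3), after interchanging $g$ and $g'$ if necessary, $B=\{g'-g>u\}$ has $Q(B)\ge1/4$.

On $B$, the disjoint events $\{Y\le g(X)\}$ and $\{0<Y-g(X)\le u\}$ are contained in $\{Y\le g'(X)\}$. So (7) and (8) give $au^r(1/4-\tau)\le2\tau$. This is false for small $\tau$.

Now put $N=2\ell-1$, and choose $\kappa\le1/2$ with $K(1-\kappa)^{-r}<N^{|r-1|}$. Take $M$ and $q$ from Lemma 7, and let $C_0\ge2/q$. Suppose that $S$ has $M$ elements with mutual distances in $[\delta,4\delta]$, where $\delta\ge C_0u_0$. Then $\delta\le\delta_1$. Lemma 7 provides $g_1,\dots,g_\ell\in S$, a number $u$, and a set $B\in\mathcal B$ with $Q(B)\ge q$. Moreover $[u/2,Nu]\subset[u_0,1/2]$.

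Partition $(0,Nu]$ into $I_1=(0,u]$ and $I_j=((2j-3)u,(2j-1)u]$, $j=2,\dots,\ell$. For $X\in B$ and $j\ge2$, (13) gives the implications

$$Y-g_j(X)\in(1-\kappa)(-u,u]\ \Longrightarrow\ Y-g_1(X)\in I_j\ \Longrightarrow\ Y-g_j(X)\in(1+\kappa)(-u,u].$$

Apply (8) to $g_1$ on $(0,Nu]$, and to the $N$ one-sided intervals obtained from the partition. This yields

$$N^r(Q(B)-\tau)\le N(1+\kappa)^r(KQ(B)+\tau),$$

$$N(1-\kappa)^r(Q(B)-\tau)\le N^r(KQ(B)+\tau).$$

Since $Q(B)\ge q$, for small $\tau$ the first inequality is false if $r>1$, and the second is false if $r<1$. Hence $D(\mathcal N)<M$, with $M=2$ when $\ell=2$.

The constants were subject to finitely many strict inequalities that are continuous in $r$. This gives the uniformity. □

**Lemma 9.** *Assume (3) and (5). Let $\mathcal N\subset\mathcal G$ be a fixed nonempty finite set, let $D=D(\mathcal N)$, and let $\hat g_n$ minimize $\Gamma_n$ over $\mathcal N$. For $t\ge1$, with probability at least $1-e^{-t}$,*

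$$\|\hat g_n-g_0\|\le C\Big[\min_{g\in\mathcal N}\|g-g_0\|+\Big(\frac{t+\log D}{n}\Big)^{1/(2r)}\Big].$$

**Proof.** Let $\bar g\in\mathcal N$ be closest to $g_0$. Put $\nu_n=\Gamma_n-\Gamma$ and $\phi(z)=\sqrt{z/n}+z/n$. The loss is 1-Lipschitz, so (3) and Bernstein's inequality give

$$\mathbf P\big(|\nu_n(g)-\nu_n(g')|>C\|g-g'\|\phi(z)\big)\le2e^{-z}.$$

Fix $\rho>0$ and build a tree with root $\bar g$. The children of a node $g$ at depth $i$ form a maximal $2^{-i-1}\rho$-separated subset of $\{g'\in\mathcal N:\|g'-g\|\le2^{-i}\rho\}$. There are at most $D$ of them. Every element of $\mathcal N$ within $\rho$ of $\bar g$ eventually occurs as a node.

At most $D^i$ edges enter depth $i$, and each has length at most $2^{1-i}\rho$. Apply Bernstein's inequality to these edges with $i(z+\log D)$ in place of $z$, and sum over $i$. For $z\ge1$, with probability at least $1-4e^{-z}$,

$$\max_{g\in\mathcal N,\ \|g-\bar g\|\le\rho}|\nu_n(g)-\nu_n(\bar g)|\le C\rho\,\phi(z+\log D).$$

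Let $\rho_0$ be $C_1$ times the bracket in the lemma. Use the last bound for $\rho=2^k\rho_0\le4$, $k\ge1$, with $z=c_1n\rho^{2r}$. Choose first $c_1$ small and then $C_1$ large. Then $z\ge1+\log D$, the exceptional probabilities sum to at most $e^{-t}$, and the right side is at most $C\sqrt{c_1}\rho^{r+1}$.

For $\rho/2<\|g-\bar g\|\le\rho$, condition (5) gives

$$\Gamma(g)-\Gamma(\bar g)\ge a_1(\rho/4)^{r+1}-a_2(\rho/C_1)^{r+1}>C\sqrt{c_1}\rho^{r+1}.$$

So $\Gamma_n(g)>\Gamma_n(\bar g)$ for all these $g$. It follows that $\|\hat g_n-\bar g\|\le\rho_0$. □

**Proof of Theorem 1, upper bound.** We prove slightly more. Let $\Delta\ge\Delta_d$ and $t\ge1$ be given. Take the smallest $\ell\ge2$ with $K<(2\ell-1)^{|r-1|}$, and take $\tau$ and $C_0$ from Lemma 8. Put $u_0=C[\Delta+((V_d+t)/n)^{1/r}]$, with $C$ from Lemma 6. If $C_0u_0>1$, use the estimator $0$.

Otherwise, with probability at least $1-e^{-t}$, the list contains a function within $\Delta+C_0u_0$ of $g_0$. If $K<3^{|r-1|}$, this is its only element. In the other case, apply Lemma 9 conditionally on the first half of the sample. In all cases, with probability at least $1-2e^{-t}$,

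$$\|\hat g_n-g_0\|\le C\Big[\Delta+\Big(\frac{V_d+t}{n}\Big)^{1/r}+\Big(\frac tn\Big)^{1/(2r)}1\{K\ge3^{|r-1|}\}\Big].\tag{14}$$

Now take $\Delta=0$ and $t=3$. □

**Proof of Theorem 1, lower bound.** Fix $T>1$ with $KaT^r<\min(\beta,1-\beta)$.

*The term $(V_d/n)^{1/r}$.* Put $\bar a=a\sqrt K$. Let $f_0$ be the probability density that equals $r\bar a|y|^{r-1}$ on $[-T,T]$, is a positive multiple of $e^{-|y|}$ on each tail, and has $\beta$-quantile $0$. Choose $\lambda>1$ with $(\lambda/(\lambda-1))^r\le\sqrt K$. Choose $z_0>0$ with $\max(1+z_0,\lambda z_0)\le T$.

For $0<|z|\le z_0$, let $f_z=f_0$ outside $[-\lambda|z|,\lambda|z|]$. The point $z$ cuts this interval in two parts. On each part, let $f_z$ be proportional to $|y-z|^{r-1}$, with mass $\bar a(\lambda|z|)^r$.

The distribution function $F_z$ of $f_z$ has $F_z(z)=\beta$. For $0<|t|\le1$,

$$\Big(\frac{\lambda}{\lambda+1}\Big)^r\le\frac{|F_z(z+t)-\beta|}{\bar a|t|^r}\le\Big(\frac\lambda{\lambda-1}\Big)^r.$$

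Inside the modified interval, one of these two bounds is an equality. Outside it, the ratio equals $|z+t|^r/|t|^r$, and $|z+t|\ge\lambda|z|$. So $f_z$ satisfies (4) around $z$. The substitution $y=|z|y'$ shows that $\mathrm{KL}(f_z,f_0)=C|z|^r$. The constant is finite, since the logarithmic singularities are integrable.

For $|z|>z_0$, put $f_z=f_0(\cdot-z)$. We have $-\log f_0(y)\le C(1+|y|)+(r-1)_+\log_+(1/|y|)$, and $f_0$ is bounded if $r>1$. Hence $\mathrm{KL}(f_z,f_0)\le C(1+|z|)$.

Let $P_g$ be the law under which $Y$ has density $f_{g(x)}$ given $X=x$. It satisfies (4) with $g_0=g$. By (3),

$$\mathrm{KL}(P_g,P_0)\le C\,\mathbf E\big(|g(X)|^r+|g(X)|^{r+1}\big)\le C\|g\|^r,\qquad g\in\mathcal G.$$

Multiply the functions in (d) by $c(V_d/n)^{1/r}$, with $c$ small, and apply (c).

*The term $n^{-1/(2r)}$.* Let $K\ge K_*=3^{|r-1|}$. We construct one function that has the required growth at two different points. Put $\omega=\max(3^{r-1},1)$ and

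$$J(t)=\begin{cases}t^r,&t\ge0,\\-K_*|t|^r,&t<0,\end{cases}\qquad\bar J(t)=-J(-t).$$

We claim that, for all real $y$,

$$J(y+1)-\bar J(y-1)\le2\omega\le\bar J(y+1)-J(y-1).\tag{15}$$

Both outer expressions are even in $y$. For $0\le y\le1$, the claim reads $\Sigma\le2\omega\le K_*\Sigma$, where $\Sigma=(1+y)^r+(1-y)^r$. This holds because $\Sigma$ lies between $2$ and $2^r$.

For $y=1+z$ with $z\ge0$, the claim reads

$$(z+2)^r-K_*z^r\le2\omega\le K_*(z+2)^r-z^r.$$

This holds because $(z+1+1)^r$ lies between $z^r+2$ and $3^{r-1}(z^r+2)$.

Define $H(y)=\max\{J(y-1)+\omega,\ J(y+1)-\omega\}$. This function is continuous and increasing, and by (15),

$$J(y\mp1)\le H(y)\mp\omega\le\bar J(y\mp1).$$

Put $z_1=(T-1)/3$ and $T'=T-z_1$. For $0<z\le z_1$, define two distribution functions supported on $[-T',T']$ by

$$G_{\pm z}(y)=\beta+az^r\big(H(y/z)\mp\omega\big),\qquad-T'\le y<T'.$$

They satisfy (4) around $z$ and $-z$ respectively. They assign the same mass to every subset of $(-T',T')$. Their atoms at $\pm T'$ have mass at least $\min(\beta,1-\beta)-KaT^r$, and differ by $2\omega az^r$. So their Kullback–Leibler divergences, and their squared Hellinger distance, are at most $Cz^{2r}$.

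For $|z|>z_1$, and for $z=0$, let $G_z$ be the shift of $f_0$ by $z$. The Hellinger bound then remains true for all $z$.

Consider $g_0=\pm\delta\psi_1$, where $Y$ has law $G_{g_0(x)}$ given $X=x$. By (3), the squared Hellinger distance between the two laws of $(X,Y)$ is at most $C\delta^{2r}$. For $\delta=cn^{-1/(2r)}$, the laws of the two samples are within $1/4$ in total variation. Any estimator then errs by at least $\delta$ with probability at least $3/8$ under one of them. □

**Proof of Theorem 2.** Let $L=\lceil\log_2n\rceil$. Form the list belonging to $S(r',1/k,k^2,\ell,\tau,d,u_0)$, with separation $C_0u_0$, for all

$$k,\ \ell,\ C_0,\ 1/\tau\in\{2,\dots,L\},\qquad r'\in\{j/L^2:1\le j\le L^3\},$$

$$u_0\in\{2^{-j}:1\le j\le L^2\},\qquad d\in\{2^j\wedge m:0\le j\le L\}.$$

There are at most $L^{11}$ lists. Discard those with $D(\mathcal N)>L$, take the union of the others, and add $0$. The resulting set has $D\le L^{12}+1$. Let $\hat g_n$ minimize $\Gamma_n$ over it.

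Fix an integer $k\ge2/a$, and then $\ell$ with $k^2<(2\ell-1)^{|r-1|}$. Let $r'$ be the grid point nearest to $r$. Take integers $1/\tau$, $C_0$ and $M$ from Lemma 8, applied with $(r',1/k,k^2)$. They can be chosen independently of $n$, so they are at most $L$ for large $n$.

Only $d\le n$ matters in (10), and rounding $d$ up to the grid at most doubles $V_d$. Let $u_0$ be the smallest power of $2$ that meets the lower bound in Lemma 6 for tolerance $\tau/k$. If $C_0u_0>1$, then (10) is trivial.

Otherwise, $u_0\ge n^{-1/r}$ lies on the grid, and $1/2\le u^{r'-r}\le2$ for $u\in[u_0,1/2]$, provided $n$ is large. Since $2Ka\le1$ and $1/k\le a/2$, it follows that

$$S(r,a,K,\ell,\tau/k,d,u_0)\subset S(r',1/k,k^2,\ell,\tau,d,u_0).$$

By Lemma 6, the left side contains $g^*$ with probability at least $1-e^{-t}$. By Lemma 8, the list of the right side is not discarded. Lemma 9 now gives (10). □

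**Proof of Theorem 3.** Let $L=\lceil\log_2n\rceil$, with $n$ large. If $m<L^2$, apply Lemma 9 to a maximal $n^{-1/r}$-separated subset of $\mathcal G$, for which $D\le9^m$. So assume $m\ge L^2$, and write

$$p(g,v)=P(|Y-g(X)|\le v).$$

*Step 1: residuals near the truth.* The identity $\gamma(y+z)+\gamma(y-z)-2\gamma(y)=(|z|-|y|)_+$ gives

$$\Gamma(g+w\psi_j)+\Gamma(g-w\psi_j)-2\Gamma(g)=\mathbf E\big(w|\psi_j(X)|-|Y-g(X)|\big)_+.$$

By (5), this lies in $[a_1w^{r+1},3a_2w^{r+1}]$ when $L\|g-g_0\|\le w\le1$.

Except with probability $e^{-cL^2}$, we have $1\le\max_{j\le L^2}|\psi_j(X)|\le L$. In that case, with $y=Y-g(X)$,

$$\frac w2\,1\{|y|\le w/2\}\le\sum_{j\le L^2}\big(w|\psi_j(X)|-|y|\big)_+\le wL^3\,1\{|y|\le wL\}.$$

Take expectations, using the Cauchy–Schwarz inequality on the exceptional event. Choose $w=2v$ in the left inequality and $w=v/L$ in the right one. With $c_1=r+3$, we obtain

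$$L^{-c_1}v^r\le p(g,v)\le L^{c_1}v^r,\qquad L^2\|g-g_0\|+n^{-1/r}\le v\le1/2.\tag{16}$$

*Step 2: screening.* Put $v_0=L^2\Delta+(L^{c_1+4}d/n)^{1/r}$. We may assume $v_0\le1/2$, since (11) is trivial otherwise. Let $S'$ be the set of $g\in\mathcal G_d$ such that

$$\tfrac12L^{-c_1}v^r\le P_n(|Y-g(X)|\le v)\le2L^{c_1}v^r\qquad\text{for all }v\in[v_0,1/2].$$

The events involved form a class of VC dimension at most $CdL$. By (b) and (16), with probability at least $1-1/n$, the best approximation $g^*$ belongs to $S'$, and every $g\in S'$ satisfies

$$L^{-c_1-1}v^r\le p(g,v)\le L^{c_1+1}v^r,\qquad v_0\le v\le1/2.\tag{17}$$

The upper bound holds trivially for $v>1/2$ as well.

*Step 3: few functions satisfy (17).* Put $c_2=(2c_1+3)/|r-1|$, $\delta_0=L^{c_2+2}v_0$ and $k=\lceil L^{c_3}\rceil$. The constant $c_3$, depending only on $r$, is chosen below. Suppose that more than $17^k$ functions in $\mathcal G$ satisfy (17) and have mutual distances in $[\delta,4\delta]$, where $\delta\ge\delta_0$.

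Among them we can choose $f_0,\dots,f_k$ successively, so that each $f_j-f_0$, $j\geq1$, is at distance at least $\delta/4$ from the span of the preceding differences. If this failed, the projections on a space of dimension less than $k$ would be $\delta/2$-separated and would lie in a ball of radius $4\delta$. A volume comparison allows at most $17^k$ such points.

Put $Z_j=f_j(X)-f_0(X)$. Given $Z_1,\dots,Z_{j-1}$, the variable $Z_j$ is normal, with some mean $\mu_j$ and with standard deviation in $[\delta/4,4\delta]$. Except with probability $e^{-cL^2}$, all $|Z_j|$ and $|\mu_j|$ are at most $L\delta$. Define

$$U(y,v)=\sum_{j=1}^k1\{|\mu_j|\le L\delta,\ |Z_j-y|\le v\},$$

and let $\Lambda(y,v)$ be the sum of the successive conditional probabilities of these events. Both $\exp(U-2\Lambda)$ and $\exp(\Lambda/2-U)$ are terminal values of supermartingales starting at $1$. So, for fixed $y$ and $v$, except with probability $2e^{-L^2}$,

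$$U\le2\Lambda+L^2,\qquad\Lambda\le2U+2L^2.\tag{18}$$

Put $w=\delta/L^2$ and $u=w/L^{c_2}$. Both lie in $[v_0,1/2]$. If $|y|\le3L\delta$ and $|\mu_j|\le L\delta$, then the conditional density of $Z_j$ varies by a factor $1+O(1/L)$ on $[y-2w,y+2w]$. Hence $\Lambda(y,v)/v$ varies by at most a factor $2$ over $0<v\le2w$.

Let $\{v,v'\}=\{u,w\}$, labelled so that $v^{r-1}=L^{2c_1+3}(v')^{r-1}$. Apply (18) with radii $2v$ and $v'/2$, on a grid of mesh $u/2$ in $[-3L\delta,3L\delta]$. The number of grid points is bounded by a power of $L$. If $|y|\le2L\delta$ and $y'$ is the nearest grid point, then $U(y,v)\le U(y',2v)$ and $U(y',v'/2)\le U(y,v')$. So, except with probability $e^{-cL^2}$, simultaneously for all real $y$,

$$\frac{U(y,v)}v\le32\,\frac{U(y,v')}{v'}+\frac{33L^2}u\,1\{|y|\le2L\delta\}.$$

We may therefore insert $y=Y-f_0(X)$, however $Y$ depends on $X$. Taking expectations,

$$\frac1v\sum_{j=1}^kp(f_j,v)\le\frac{32}{v'}\sum_{j=1}^kp(f_j,v')+\frac{33L^2}u\,p(f_0,2L\delta)+\frac ku\,e^{-cL^2}.$$

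By (17), the left side is at least $kL^{-c_1-1}v^{r-1}$. The first term on the right is at most $32/L$ times this quantity. The last term is negligible in comparison, since $u\ge n^{-1/r}$. The middle term is at most $L^{C}v^{r-1}$, with $C$ depending only on $r$. Thus $k\le2L^{C+c_1+1}$, which is false if $c_3=C+c_1+2$.

Consequently, on the event of Step 2, a maximal $\delta_0$-separated subset of $S'$ has $\log D\le3k$. It also contains a function within $\Delta+\delta_0$ of $g_0$. Lemma 9 with $t=L$ gives (11). □

**Proof of Proposition 4.** (i) Take $f_0$ as in the proof of Theorem 1, now with $\bar a=2^{r-1}a$ and with $T>1$ such that $\bar aT^r<\min(\beta,1-\beta)$. For $|z|$ below a small constant, keep $f_0$ on $[-T,T]$ and rescale its two tails so that the $\beta$-quantile becomes $z$. This moves mass $\bar a|z|^r$, so the divergence from $f_0$ is at most $C|z|^{2r}$.

The map $y\mapsto\operatorname{sign}(y)|y|^r$ increases by at least $2^{1-r}t^r$ over any interval of length $t$. So the lower inequality in (4) holds, with equality if $r=1$. For larger $|z|$, use shifts as before. Then $\mathrm{KL}(P_g,P_0)\le C\|g\|^{2r}$, and (c) and (d) apply.

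(ii) The functions $\delta\psi_j$ take only the values $\pm\delta$. Use the conditional laws $G_{\pm\delta}$. The resulting $m$ distributions have mutual divergences at most $C\delta^{2r}$. Apply (c) with $\delta=c(\log m/n)^{1/(2r)}$. □

**Proof of Corollary 5.** Take $d=\lceil(n/\log n)^{1/(rs+1)}\rceil$. Then $V_d\asymp d\log n$ and

$$d^{-s}\asymp(V_d/n)^{1/r}\asymp(\log n/n)^{s/(rs+1)}.$$

The upper bound is (14) with $\Delta=d^{-s}$. For the lower bound, note that $\mathcal F_s$ contains $\mathcal G_1$, and also every $g\in\mathcal G_d$ with $\|g\|\le d^{-s}$. It therefore contains both families of hypotheses used for Theorem 1, provided the constant $c$ there is small enough. □
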